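\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend,ruled,noline,linesnumbered]{algorithm2e}
\DontPrintSemicolon
\SetAlgorithmName{Mechanism}{Mechanism}{List of mechanisms}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}{Observation}

\newcommand{\Y}{\mathbb{Y}}
\newcommand{\M}{\mathcal{M}}

\title{A Short Proof of the Optimal Tradeoff for\\ Strategyproof Regression with Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When training labels come from agents with a stake in the learned function, a learner has to give up some accuracy to keep their reports truthful. Advice about the best function can recover part of this loss. For constant functions under the absolute loss, Balkanski and Zhu showed that, for every $\gamma\in(0,2]$, a deterministic strategyproof mechanism can be $1+\gamma$ consistent and $1+4/\gamma$ robust, and that this tradeoff is optimal.

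We give a short, self-contained proof of both halves of their theorem. The main simplification is in the lower bound, where one starting instance and two modifications of it replace a nested induction. The argument also proves more: the lower bound holds with no error term for any number $n\ge2$ of agents, for every real $\gamma\in(0,2]$, and for every class of at least two constants, including the whole real line.
\end{abstract}

\section{Introduction}

The people who supply data to a learning system are often affected by what it learns. A branch office whose budget depends on a company-wide forecast, for example, has a reason to shade the figures that it submits. A learning mechanism is strategyproof if such distortions never pay. This requirement is costly even when the task is to fit a single constant: Dekel, Fischer, and Procaccia~\cite{DFP} showed that the best deterministic approximation ratio is then $3$.

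Balkanski and Zhu~\cite{BZ} asked what changes when the learner also receives an untrusted guess of the best function. Their main theorem on regression determines the tradeoff between the ratio when the guess is right (consistency) and the ratio when it is arbitrary (robustness). Most of their proof is devoted to the lower bound. In this paper, we show that the whole theorem follows from a few short arguments about medians.

\paragraph{The model.} Each of $n$ agents holds a multiset $S_i$ of private labels from a set $\Y\subseteq\mathbb{R}$. A mechanism sees the reported labels and an advice $\tilde a\in\Y$, and selects a constant $a\in\Y$. The learner wants $a$ to have small average distance to all the labels, while agent $i$ cares only about the labels in $S_i$. Section~\ref{sec:prelims} contains the formal definitions.

\paragraph{Our results.} We prove the theorem of Balkanski and Zhu in the following strengthened form.

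\begin{theorem*}
Let $\Y\subseteq\mathbb{R}$ be nonempty and let $\gamma\in(0,2]$. The constant functions with values in $\Y$ admit a deterministic strategyproof mechanism with consistency $1+\gamma$ and robustness $1+4/\gamma$. Conversely, if $|\Y|\ge2$ and $n\ge2$, then every deterministic strategyproof mechanism for $n$ agents with consistency $1+\gamma$ has robustness at least $1+4/\gamma$. If all agents are required to hold equally many labels, its robustness is still at least $1+4/\gamma-2(1+2/\gamma)^2/n$.
\end{theorem*}

The first assertion is Theorem~1 of~\cite{BZ}. Taking $\Y=(-\infty,T]$ in the other two gives Theorem~8 of~\cite{BZ}, as well as the version with an error of order $1/n$ that is stated in their introduction (see Table~\ref{t:summary}). We also obtain the tight tradeoff for homogeneous linear functions. The classification theorems of~\cite{BZ} concern a separate problem and are not treated here.

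\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|c|c|}
\hline
 & Values $\Y$ & $\gamma\in(0,2]$ & Agents & Robustness at least\\
\hline\hline
\cite[Theorem 8]{BZ} & $(-\infty,T]$, $T>\frac2\varepsilon+\frac8{\gamma\varepsilon}$ & rational & large $n$, equal sizes & $1+\frac4\gamma-\varepsilon$\\
\hline
Theorem~\ref{thm:lower}(a) & any, $|\Y|\ge2$ & real & $n\ge2$, any sizes & $1+\frac4\gamma$\\
Theorem~\ref{thm:lower}(b) & any, $|\Y|\ge2$ & real & $n\ge2$, equal sizes & $1+\frac4\gamma-O\big(\frac1{\gamma^2n}\big)$\\
\hline
\end{tabular}
\caption{Lower bounds for deterministic strategyproof mechanisms with consistency $1+\gamma$.}
\label{t:summary}
\end{table}

The difficulty in the lower bound is that, on an instance with two label values, a mechanism may return a third value as a compromise. Balkanski and Zhu make the compromise negligible. They pull the two values apart in small steps, one agent at a time, and prove by a nested induction that the output stays behind. Together with the error estimates, this takes five lemmas and two corollaries. We instead use the compromise itself as a label. Strategyproofness keeps the output in place, and the new instance violates consistency. Hence the mechanism must return the advice \emph{exactly}, and there is no need to stretch the instance or to bound $\Y$ from above.

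For the upper bound, we keep the mechanism of~\cite{BZ}, up to tie-breaking, and shorten its analysis. Once the mechanism is written as clipping the advice between two quantiles, both guarantees can be read off from one inequality.

\paragraph{Related work.} Strategyproof regression goes back to Perote and Perote-Pe\~na~\cite{PP} and to Dekel et al.~\cite{DFP}. Two devices from the latter paper are used both in~\cite{BZ} and here: summarizing each agent by a median, and building hard instances from agents whose labels are split almost evenly between two values. The lower bound of $3$ in~\cite{DFP} also pulls two values apart by induction. It is a consequence of the case $\gamma=2$ of our theorem. The ratio $3$ reappears for facility location with strategic mediators~\cite{BFT} and with districts~\cite{FV}. More recently, Huang et al.~\cite{HPMTC} found tight ratios for linear regression with squared error, one label per agent, and no advice. The only earlier proof of the tradeoff with advice that we know of is the one in~\cite{BZ}.

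Our tools are standard, and our contribution is the way they are combined. Moving an agent onto the current output is a familiar step in facility location. It is related to the uncompromising rules of Border and Jordan~\cite{BJ}, and it is used for lower bounds by Procaccia and Tennenholtz~\cite{PT}. Auricchio and Zhang~\cite{AZ} similarly reduce to two possible outputs in a model with additional random agents. Clipping a prediction to an interval determined by the reports appears in Agrawal et al.~\cite{ABGOT} and Deligkas et al.~\cite{DEKST}, and such rules are generalized medians in the sense of Moulin~\cite{Moulin}. Finally, Lemma~\ref{lem:ratio} is a compact form of the counting bound of~\cite{DFP,BZ}, which has a well-known counterpart in metric distortion~\cite{ABEPS}. None of our proofs relies on a cited result.

\section{Preliminaries}\label{sec:prelims}

Constant functions ignore the input points, so we omit those points and identify a function with its value. As in~\cite{BZ}, labels and outputs lie in the same set $\Y\subseteq\mathbb{R}$. An instance is a tuple $S=(S_1,\dots,S_n)$ of nonempty finite multisets of labels, and we also write $S$ for their multiset union. The sizes $|S_i|$ are public. The \emph{weight} of agent $i$ is $w_i=|S_i|/|S|$, and the weight of a set of agents is the sum of their weights. The global risk of $a$ is
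\[
R(a,S)=\frac1{|S|}\sum_{y\in S}|a-y|,
\]
and the personal risk of agent $i$ is $R(a,S_i)$. A number $b$ is a \emph{median} of a multiset if at least half of the labels are at most $b$ and at least half are at least $b$. The smallest median is always one of the labels.

\begin{observation}\label{obs:median}
The risk on a multiset is convex and is minimized at every median. A value that is shared by more than half of the labels is the unique minimizer.
\end{observation}

Indeed, moving a distance $d>0$ away from a median adds $d$ to the loss of at least half of the labels and saves at most $d$ on each of the others. With a strict majority, the net change is positive.

\paragraph{Strategyproofness.} A deterministic mechanism $\M$ maps an instance $S$ and an advice $\tilde a\in\Y$ to a constant $\M(S,\tilde a)\in\Y$. It is strategyproof if $R(\M(S,\tilde a),S_i)\le R(\M(S',\tilde a),S_i)$ for every advice $\tilde a$, whenever $S'$ is obtained from $S$ by changing the values of the labels of agent $i$.

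\paragraph{Strategic learning with advice.} The mechanism is $\beta$ robust if $R(\M(S,\tilde a),S)\le\beta R(c,S)$ for all $S$ and all $\tilde a,c\in\Y$. It is $\alpha$ consistent if $R(\M(S,\tilde a),S)\le\alpha R(\tilde a,S)$ whenever $\tilde a$ minimizes $R(\cdot,S)$ over $\Y$.

\section{Strategyproof regression with advice}\label{sec:regression}

Section~\ref{sec:upper} analyzes the mechanism, Section~\ref{sec:lower} proves the matching lower bound, and Section~\ref{sec:linear} transfers both to homogeneous linear functions. Throughout, we fix $\gamma\in(0,2]$ and let $p=\gamma/(2+\gamma)$. Then $0<p\le1/2$ and
\begin{equation}\label{eq:p}
\frac2{1-p}-1=1+\gamma,\qquad\qquad \frac2p-1=1+\frac4\gamma .
\end{equation}

\subsection{The mechanism in quantile form}\label{sec:upper}

\paragraph{Description of the mechanism.} Let $b_i$ be the smallest median of $S_i$. For $z\in\mathbb{R}$ and $\theta\in(0,1)$, define
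\[
F(z)=\sum_{i:\,b_i\le z}w_i \qquad\text{and}\qquad Q(\theta)=\min\{z:F(z)\ge\theta\}.
\]
The quantile $Q(\theta)$ is one of the $b_i$, is nondecreasing in $\theta$, and satisfies
\begin{equation}\label{eq:quantile}
\sum_{i:\,b_i\le Q(\theta)}w_i\ge\theta \qquad\text{and}\qquad \sum_{i:\,b_i\ge Q(\theta)}w_i\ge1-\theta .
\end{equation}
The mechanism returns the point of $[Q(p),Q(1-p)]$ that is nearest to the advice. This point is $\tilde a$ or some $b_i$, so it belongs to $\Y$.

\medskip
\begin{algorithm}[H]
\KwIn{parameter $p=\gamma/(2+\gamma)$, instance $S$, advice $\tilde a\in\Y$}
compute the medians $b_1,\dots,b_n$ and the quantiles $Q(p)$ and $Q(1-p)$\;
\Return $a=\min\{Q(1-p),\,\max\{Q(p),\tilde a\}\}$\;
\caption{Clipping the advice between two quantiles}
\label{mech:clip}
\end{algorithm}
\medskip

Equivalently, $a$ is the smallest weighted median of the $b_i$ together with an extra point $\tilde a$ of weight $1-2p$. Thus this is the Constant Fit with Advice mechanism of~\cite{BZ}, with ties broken downward.

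\paragraph{The analysis of the mechanism.} We establish the following guarantee.

\begin{theorem}\label{thm:upper}
For every nonempty $\Y\subseteq\mathbb{R}$, Mechanism~\ref{mech:clip} is strategyproof and has consistency $1+\gamma$ and robustness $1+4/\gamma$.
\end{theorem}

Both ratios come from the next lemma, which compares $a$ with a competitor $c$ through the weight of the agents on the far side of $a$.

\begin{lemma}\label{lem:ratio}
Let $\theta\in(0,1)$. Suppose that $c\le a$ and the agents with $b_i\ge a$ have weight at least $\theta$, or that $c\ge a$ and the agents with $b_i\le a$ have weight at least $\theta$. Then $R(a,S)\le(2/\theta-1)R(c,S)$.
\end{lemma}

\begin{proof}
The two cases are symmetric, so consider the first and let $d=a-c$. Since each $b_i$ is a median, at least a $\theta/2$ fraction of all labels lie in $[a,\infty)$. These labels are at distance at least $d$ from $c$, so $R(c,S)\ge\theta d/2$. Moving from $c$ to $a$ saves $d$ on each of them and costs at most $d$ on every other label. Hence
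\[
R(a,S)-R(c,S)\le(1-\theta)d\le(2/\theta-2)R(c,S).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $a$ be the output on $(S,\tilde a)$.

\emph{Robustness.} Since $Q(p)\le a\le Q(1-p)$, it follows from~\eqref{eq:quantile} that the agents with $b_i\le a$ have weight at least $p$, and so do the agents with $b_i\ge a$. Lemma~\ref{lem:ratio} therefore applies to every $c$ with $\theta=p$. By~\eqref{eq:p}, the ratio is at most $1+4/\gamma$.

\emph{Consistency.} There is nothing to prove if $a=\tilde a$. If $\tilde a<a$, then $a=Q(p)$, and if $\tilde a>a$, then $a=Q(1-p)$. In both cases, \eqref{eq:quantile} shows that Lemma~\ref{lem:ratio} applies to $c=\tilde a$ with $\theta=1-p$. By~\eqref{eq:p}, the ratio is at most $1+\gamma$.

\emph{Strategyproofness.} For every $z\in\mathbb{R}$,
\[
a\le z\quad\Longleftrightarrow\quad F(z)\ge1-p\ \text{ or }\ \big(F(z)\ge p\text{ and }\tilde a\le z\big),
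\]
and the condition on the right is monotone in $F(z)$. Suppose that a misreport by agent $i$, whose true median is $b_i$, changes $F$ to $F'$ and $a$ to $a'$. If $a'>a$, then $F'(a)<F(a)$, so agent $i$ was counted in $F(a)$ and $b_i\le a$. If $a'<a$, then for every $z\in[a',a)$ we have $F'(z)>F(z)$ and thus $b_i>z$, so $b_i\ge a$. Either way, $a$ lies between $b_i$ and $a'$, and Observation~\ref{obs:median} gives $R(a,S_i)\le R(a',S_i)$.
\end{proof}

\subsection{Lower bound on the consistency-robustness tradeoff}\label{sec:lower}

We now show that Theorem~\ref{thm:upper} cannot be improved as soon as there are two constants to choose from.

\begin{theorem}\label{thm:lower}
Let $|\Y|\ge2$ and $n\ge2$. Let $\M$ be a deterministic mechanism for $n$ agents that is strategyproof, $1+\gamma$ consistent, and $\beta$ robust.
\begin{itemize}
\item[(a)] We have $\beta\ge1+4/\gamma$.
\item[(b)] If these properties are assumed only on instances with $|S_1|=\dots=|S_n|$, we still have $\beta\ge1+4/\gamma-2/(p^2n)$.
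\end{itemize}
\end{theorem}

The hard instances use the nearly balanced agents of~\cite{DFP,BZ}. For a positive integer $t$, let $h=(t+1)/(2t+1)$, which decreases to $1/2$ as $t$ grows. An agent has \emph{type} $Z_t(z,z')$ if an $h$ fraction of their labels equal $z'$ and the others equal $z$. The only risk computation that we need is the following. If a fraction $s\in(0,1)$ of the labels of $S$ equal $a$ and the others equal $c\ne a$, then
\begin{equation}\label{eq:two}
\frac{R(a,S)}{R(c,S)}=\frac{(1-s)|a-c|}{s|a-c|}=\frac1s-1 .
\end{equation}

The proof has two steps. Consistency forces $\M$ to follow the advice when agents of weight more than $p$ agree with it. We then move almost half of the labels of these agents away from the advice, and $\M$ still follows it. Both steps use strategyproofness only through the next lemma.

\begin{lemma}\label{lem:stay}
Let $\M$ be strategyproof and let $\M(S,\tilde a)=a$. Change the labels of some agents so that, for each of them, more than half of the new labels equal $a$. Then the output with advice $\tilde a$ is still $a$.
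\end{lemma}

\begin{proof}
We can make the changes one agent at a time, so it suffices to treat a single agent. By Observation~\ref{obs:median}, $a$ is the unique minimizer of the agent's new personal risk. The agent can obtain $a$ by reporting the old labels, so reporting the new labels truthfully must also yield $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix positive rational weights $w_1,\dots,w_n$ that sum to $1$, and a set $K$ of agents of weight $q>p$. Using only instances with these weights, we show that
\begin{equation}\label{eq:claim}
\beta\ge2/q-1 .
\end{equation}
Since $\beta\ge1$, we may assume that $q<1$. Take any $t$ large enough that $h(1-q)<(1-p)/2$. Give agent $i$ exactly $(2t+1)m_i$ labels, where the $m_i$ are positive integers proportional to the $w_i$. Pick distinct $u,v\in\Y$. The advice is $u$ throughout. Let $S$ be the instance in which the agents in $K$ have all labels equal to $u$ and the other agents have all labels equal to $v$, and let $a=\M(S,u)$.

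\emph{Step 1: $a=u$.} Suppose not. Give every agent outside $K$ the type $Z_t(u,a)$, which is allowed because $a\in\Y$. By Lemma~\ref{lem:stay}, the output remains $a$. Now a fraction $s=h(1-q)<(1-p)/2$ of the labels equal $a$, and all the others equal $u$. The advice $u$ holds a strict majority, so it is optimal. By~\eqref{eq:two} and~\eqref{eq:p}, the ratio is $1/s-1>2/(1-p)-1=1+\gamma$, which contradicts consistency.

\emph{Step 2: following the advice is costly.} Return to $S$ and give every agent in $K$ the type $Z_t(v,u)$. By Step~1 and Lemma~\ref{lem:stay}, the output remains $u$. Now a fraction $hq$ of the labels equal $u$, and all the others equal $v$. By~\eqref{eq:two}, $\beta\ge1/(hq)-1$. Letting $t\to\infty$ proves~\eqref{eq:claim}.

For (a), take $K=\{1\}$, let $w_1=q$ be a rational number in $(p,1)$, and split the remaining weight evenly. As $q$ decreases to $p$, \eqref{eq:claim} gives $\beta\ge2/p-1=1+4/\gamma$. For (b), take equal weights and $|K|=\lfloor pn\rfloor+1\le n$. Then $p<q\le p+1/n$, so
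\[
\beta\ge\frac2q-1=\frac2p-1-\frac{2(q-p)}{pq}\ge1+\frac4\gamma-\frac2{p^2n}.\qedhere
\]
\end{proof}

Since $1/p=1+2/\gamma$, Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove the theorem stated in the introduction.

\subsection{Homogeneous linear functions}\label{sec:linear}

In this setting, agents hold pairs $(x,y)\in\mathbb{R}^2$ with $x$ public, the advice and the output are slopes, and slope $a$ has loss $|ax-y|$ on the pair $(x,y)$. Balkanski and Zhu reduce this problem to the constant case, and their lower bound assumes that the slopes are bounded from above. Applying their reduction to Theorems~\ref{thm:upper} and~\ref{thm:lower} removes that assumption.

\begin{corollary}
For the class $\{x\mapsto ax:a\in\mathbb{R}\}$ and any $n\ge2$, the best robustness of a deterministic strategyproof mechanism with consistency $1+\gamma$ is exactly $1+4/\gamma$.
\end{corollary}

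\begin{proof}
For the lower bound, set every $x$ to $1$ and apply Theorem~\ref{thm:lower}(a) with $\Y=\mathbb{R}$.

For the upper bound, a pair with $x=0$ adds the same nonnegative loss to every slope, which preserves preferences and approximation guarantees. We can thus discard these pairs, along with any agent who has no others, and return the advice if nothing remains. For $x\ne0$ we have $|ax-y|=|x|\cdot|a-y/x|$, so the pair acts as a label $y/x$ with public mass $|x|$. The definitions and proofs of Section~\ref{sec:upper} apply unchanged when weights, medians, and fractions of labels are measured by mass.
\end{proof}

\end{document}
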